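\documentclass[11pt,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ld}{\mathcal{L}_{\mathrm{dressed}}}
\newcommand{\Lb}{\mathcal{L}_{\mathrm{bare}}}
\newcommand{\Rg}{R_{\mathrm{gauge}}}
\newcommand{\Rb}{R_{\mathrm{bare}}}

\begin{document}

\title{A Short Proof of the Information Preservation Theorem for Pauli Measurements on Stabilizer and Subsystem Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When commuting Pauli operators are measured on a stabilizer code or a Pauli subsystem code, does the encoded information survive? Lee and Yoshida proved that three conditions are equivalent: no non-trivial dressed logical operator is measured, every bare logical operator has a representative commuting with the measurements, and the system stays maximally entangled with the reference of its logical qubits. We give a shorter proof of the full theorem. It rests on one observation, applied once to the code and once to the measurement: a Pauli operator vanishes between two copies of a stabilizer projector unless it commutes with the stabilizers. The proof needs no stabilizer update rule, stabilizer entropy formula, Gaussian elimination, or duality of binary vector spaces.
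\end{abstract}

\maketitle

\section{Introduction}

Whether a measurement harms a quantum memory depends on what it reveals. The two-qubit cat code already shows this. If the state $\alpha|00\rangle+\beta|11\rangle$ is probed with $Z_1$, the superposition is gone. If it is probed with $X_1$, both amplitudes reappear on the other qubit:
\begin{align}
\alpha|00\rangle+\beta|11\rangle
\xrightarrow{\;\;X_1=\pm1\;\;}
|\pm\rangle\otimes\big(\alpha|0\rangle\pm\beta|1\rangle\big).
\end{align}
One can explain this by saying that $X_1$ is not a logical operator. One can also say that the logical operators $X_1X_2$ and $Z_1\sim Z_2$ can both be chosen to commute with $X_1$.

The same question for large codes under random measurements has been studied in Refs.~\cite{Botzung,LY,Watanabe}. Its general answer is the theorem of Lee and Yoshida~\cite[Theorems 2 and 3]{LY}. For commuting Pauli measurements on a stabilizer code or a Pauli subsystem code, it states the equivalence of the following: i) no non-trivial dressed logical operator is measured, ii) every bare logical operator has a representative commuting with the measurements, and iii) the encoded information is retained. Their proof constructs the representatives by Gaussian elimination. It then follows the stabilizer group of the Choi state through the measurement, and converts numbers of generators into entropies by the formula of Ref.~\cite{Fattal}.

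Parts of the theorem have older relatives. The equivalence of i) and ii) is a form of the cleaning lemma~\cite{BravyiTerhal,Bravyi,HaahPreskill}, which Kalachev and Sadov reduced to an identity for orthogonal complements~\cite{KS}. Similar equivalences describe reversible pairs of stabilizer groups~\cite{AHLM}. The equivalence of i) and iii) is close to the conditions for reversing a measurement~\cite{NielsenCaves} and for correcting errors~\cite{KL,KLP,NielsenPoulin,Poulin}.

In this paper, we obtain ii) directly from iii), which makes a separate cleaning argument unnecessary. The idea is that a logical operator $\ell$, multiplied by the code projector, is the average of all its representatives $\ell s$, where $s$ runs over the stabilizers. The measurement deletes from this average every representative that fails to commute with it. If the information is retained, the average cannot become zero, so some representative commutes with the measurement. In the example above, the average is $\frac12(Z_1+Z_2)$, and measuring $X_1$ deletes $Z_1$ and keeps $Z_2$. The other two implications, i) $\Rightarrow$ iii) and ii) $\Rightarrow$ i), take a few lines each.

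Section~\ref{sec:theorems} proves two elementary lemmas and states the theorems. Section~\ref{sec:comparison} compares the argument with earlier ones, and Section~\ref{sec:outlook} contains closing remarks. The three implications are proved in Appendix~\ref{app:proof}.

\section{Theorems on Pauli measurements of quantum codes}\label{sec:theorems}

\subsection{Selection rule}

Let $\cS$ be a stabilizer group on an $n$-qubit system $A$, and let $\Xi$ be an encoding isometry onto the subspace that it stabilizes. We measure commuting Hermitian Pauli operators of arbitrary weight. Absorb the outcomes into their signs, and call the resulting operators $M_1,\dots,M_m$. They generate the \emph{measured group} $\cM$, and the projector onto the observed outcome is $\Pi=\prod_j\frac12(I+M_j)$. The code projector and the measurement projector are both group averages:
\begin{align}
\Xi\Xi^\dagger=\frac{1}{|\cS|}\sum_{s\in\cS}s,
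\qquad
\Pi=\frac{1}{|\cM|}\sum_{M\in\cM}M.
\label{eq:averages}
\end{align}
Encoding followed by measurement is described by
\begin{align}
K\equiv\Pi\,\Xi .
\end{align}
Throughout, the outcome is any one that can occur, meaning that $K\neq0$. We write $\cC(\cdot)$ for the centralizer in the Pauli group.

The following familiar fact is used, for example, in Refs.~\cite{Poulin,LY}.

\begin{lemma}\label{lem:selection}
Let $U$ be a Pauli operator. Then $\Xi^\dagger U\Xi=0$ unless $U\in\cC(\cS)$, and $\Pi U\Pi=0$ unless $U\in\cC(\cM)$.
\end{lemma}

\begin{proof}
Let $W$ be $\Xi$ or $\Pi$, and let $T$ be an element of $\cS$ or $\cM$, respectively, that anticommutes with $U$. Since $TW=W$, we have $W^\dagger UW=W^\dagger T^\dagger UTW=-W^\dagger UW$.
\end{proof}

\subsection{Preservation criterion for stabilizer codes}

\textbf{Choi state:}
Entangle the input of $\Xi$ maximally with a reference $R$. After the measurement, the state of $AR$ is
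\begin{align}
|\Phi'\rangle\propto\sum_x K|x\rangle\otimes|x\rangle_R ,
\label{eq:choi}
\end{align}
where $x$ runs over the computational basis of the input. All entropies refer to this state and are in bits. The mutual information is $I(X,Y)=S_X+S_Y-S_{XY}$.

\textbf{Preservation criterion:}
The logical operators of a stabilizer code form the group $\mathcal{L}=\cC(\cS)$. The \emph{representatives} of $\ell\in\mathcal{L}$ are the operators $\ell s$ with $s\in\cS$, and $\ell$ is \emph{trivial} if it is proportional to a stabilizer.

\begin{theorem}[Lee and Yoshida]\label{thm:stabilizer}
For commuting Pauli measurements on a stabilizer code with $k$ logical qubits, and any outcome that can occur, the following are equivalent:
\begin{enumerate}[i)]
\item $\cM\cap\mathcal{L}\subseteq\cS$.
\item Every non-trivial $\ell\in\mathcal{L}$ has a representative in $\cC(\cM)$.
\item $I(A,R)=2k$.
\end{enumerate}
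\end{theorem}

This is the case of Theorem~\ref{thm:subsystem} below with no gauge qubits.

\subsection{Preservation criterion for subsystem codes}

\textbf{Subsystem code:}
We use the standard definition of a Pauli subsystem code in terms of virtual qubits~\cite{Poulin}. The input consists of $g$ gauge qubits and $k$ bare logical qubits. It is padded with $r=n-g-k$ ancillas and encoded by a Clifford unitary $\Gamma$, so that $\Xi|\psi\rangle=\Gamma(|0\rangle^{\otimes r}\otimes|\psi\rangle)$. The stabilizers are $\Gamma(Z^a\otimes I\otimes I)\Gamma^\dagger$, where $Z^a$ runs over products of $Z$ operators on the ancillas. Hence $\Ld\equiv\cC(\cS)$ consists of the operators
\begin{align}
U=\Gamma(Z^a\otimes V\otimes Q)\Gamma^\dagger,
\qquad\text{which satisfy}\qquad
U\Xi=\Xi(V\otimes Q).
\label{eq:action}
\end{align}
Here $V$ and $Q$ are Pauli operators, phases included, on the gauge and bare qubits. The gauge group $\cG$ consists of those $U$ with $Q\propto I$, and the others are called \emph{non-trivial}. The group $\Lb\equiv\cC(\cG)$ consists of those with $V\propto I$. The representatives of $\ell\in\Lb$ are again the operators $\ell s$ with $s\in\cS$.

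\textbf{Choi state:}
The reference in Eq.~\eqref{eq:choi} now splits as $R=\Rg\Rb$. A different choice of gauge and bare bases would only apply a unitary to each of these two parts, changing no entropy. The next lemma is the usual decoupling argument~\cite{SchumacherNielsen,NielsenPoulin}, written for a single operator $K$.

\begin{lemma}\label{lem:decoupling}
$I(A,\Rb)=2k$ if and only if $K^\dagger K=F\otimes I$ for some operator $F$ on the gauge qubits.
\end{lemma}

\begin{proof}
Since $|\Phi'\rangle$ is pure, $S_A=S_{\Rg\Rb}$ and $S_{A\Rb}=S_{\Rg}$. Thus
\begin{align}
I(A,\Rb)=2S_{\Rb}-I(\Rg,\Rb).
\end{align}
The entropy of $k$ qubits is at most $k$, with equality exactly for the maximally mixed state. Mutual information is non-negative, and vanishes exactly for product states~\cite[Sec.~11.3]{NC}. So $I(A,\Rb)=2k$ if and only if $\rho_R=\rho_{\Rg}\otimes I/2^k$. By Eq.~\eqref{eq:choi}, $\rho_R$ is a positive multiple of the transpose of $K^\dagger K$.
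\end{proof}

\textbf{Preservation criterion:}
We can now state the main theorem, whose proof is in Appendix~\ref{app:proof}.

\begin{theorem}[Lee and Yoshida]\label{thm:subsystem}
For commuting Pauli measurements on a Pauli subsystem code with $k$ bare logical qubits, and any outcome that can occur, the following are equivalent:
\begin{enumerate}[i)]
\item $\cM\cap\Ld\subseteq\cG$.
\item Every non-trivial $\ell\in\Lb$ has a representative in $\cC(\cM)$.
\item $I(A,\Rb)=2k$.
\end{enumerate}
\end{theorem}

\textbf{Cleaning the measured qubits:}
For single-qubit measurements, one recovers the cleaning lemma of Ref.~\cite{LY}.

\begin{corollary}
Suppose that the measurements consist of one single-qubit Pauli operator on each qubit of a set $B$. Then $I(A,\Rb)=2k$ if and only if every non-trivial $\ell\in\Lb$ has a representative $uM$, where $M\in\cM$ and $u$ is a Pauli operator supported outside $B$. In that case $u\not\propto I$, and $uK=\Pi\ell\,\Xi$, so $u$ implements $\ell$ after the measurement.
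\end{corollary}

\begin{proof}
A Pauli operator commutes with $\cM$ exactly when its factor on each qubit of $B$ is, up to phase, the identity or the operator measured there. So the stated condition is ii). When it holds, $uK=uM\Pi\Xi=\Pi uM\Xi=\Pi\ell\,\Xi$. Finally, $u\propto I$ would make $M$ a non-trivial logical operator, contrary to i).
\end{proof}

\section{Comparison with earlier proofs}\label{sec:comparison}

\textbf{The original proof:}
Ref.~\cite{LY} follows the cycle i) $\Rightarrow$ ii) $\Rightarrow$ iii) $\Rightarrow$ i). The first step chooses generators of $\cM$ adapted to $\cM\cap\cG$, shows that the syndromes of those outside $\cG$ are independent, and builds dual stabilizers by Gaussian elimination. The other two steps rest on the stabilizer update rule, and on the stabilizer entropy formula for three subsystems of the reference. We run the cycle in the opposite direction and need none of these tools. In particular, we never use the fact that $|\Phi'\rangle$ is a stabilizer state.

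\textbf{A proof assembled from known results:}
The original proof can already be shortened with existing ideas. Regard Pauli groups, modulo phases, as binary symplectic spaces. Then i) $\Leftrightarrow$ ii) follows from $(\cM\cap\cS^\perp)^\perp=\cM^\perp+\cS$, as in Ref.~\cite[Proposition 2.1]{KS}. The existence of the representative comes from the inclusion $\subseteq$, which requires a dimension count or an equivalent duality theorem. Separately, i) $\Leftrightarrow$ iii) follows from decoupling~\cite{NielsenPoulin} and both directions of Poulin's analysis of correctable errors~\cite{Poulin}, adapted to the sum $\Pi$.

We keep decoupling and the easy direction of each of these two equivalences. The two remaining directions are replaced together by Eq.~\eqref{eq:key}, which reuses Lemma~\ref{lem:selection} and calls for no further tool. Binary vector spaces and their duality therefore drop out. This step, iii) $\Rightarrow$ ii), is the contribution of the present paper. The operator $K(I\otimes Q)K^\dagger$ that appears in it is familiar from operator reconstruction with the Petz map~\cite{BarnumKnill,CPS}. Here we only need to know that it is non-zero.

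\section{Outlook}\label{sec:outlook}

The preservation theorem follows from expanding each of the two projectors in Eq.~\eqref{eq:averages} inside the other. We close with three remarks on its scope.

\textbf{Finding the representative:}
The proof shows that a suitable stabilizer $s$ exists. To compute one efficiently, one would still solve linear equations as in Ref.~\cite{LY}.

\textbf{Thresholds:}
The theorem decides the fate of the information for each fixed set of measurements. How often its conditions hold for random measurements on a given family of codes is a separate problem. We do not reprove the threshold findings of Refs.~\cite{Botzung,LY,Watanabe}, which are partly numerical.

\textbf{Qudits:}
Lemma~\ref{lem:selection} only uses that $T^\dagger UT=\omega U$ with $\omega\neq1$. The same proof of Theorem~\ref{thm:subsystem} therefore applies to qudits of any dimension, prime or composite, provided that the code is encoded by a Clifford unitary from ancillas in $|0\rangle$. One replaces ``anticommutes'' by ``does not commute'' and takes logarithms to the base of the qudit dimension.

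\appendix

\section{Proof of Theorems~\ref{thm:stabilizer} and~\ref{thm:subsystem}}\label{app:proof}

We first prove Theorem~\ref{thm:subsystem}.

\medskip
\emph{Proof of} i) $\Rightarrow$ iii).
Expanding the measurement projector gives
\begin{align}
K^\dagger K=\Xi^\dagger\Pi\,\Xi=\frac{1}{|\cM|}\sum_{M\in\cM}\Xi^\dagger M\Xi .
\end{align}
By Lemma~\ref{lem:selection}, only terms with $M\in\Ld$ contribute. By i), these $M$ lie in $\cG$, so each such term has the form $V\otimes I$ by Eq.~\eqref{eq:action}. Lemma~\ref{lem:decoupling} gives iii).

\medskip
\emph{Proof of} iii) $\Rightarrow$ ii).
Let $\ell\in\Lb$, so that $\ell\,\Xi=\Xi(I\otimes Q)$ for a Pauli operator $Q$. Expanding the code projector gives
\begin{align}
K(I\otimes Q)K^\dagger=\Pi\,\ell\,\Xi\Xi^\dagger\,\Pi=\frac{1}{|\cS|}\sum_{s\in\cS}\Pi\,\ell s\,\Pi .
\label{eq:key}
\end{align}
By Lemma~\ref{lem:decoupling}, $K^\dagger K=F\otimes I$, where $F$ is Hermitian, and non-zero because $K\neq0$. Multiplying Eq.~\eqref{eq:key} by $K^\dagger$ on the left and $K$ on the right thus yields $F^2\otimes Q\neq0$. Hence some term $\Pi\,\ell s\,\Pi$ is non-zero, and $\ell s\in\cC(\cM)$ by Lemma~\ref{lem:selection}.

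\medskip
\emph{Proof of} ii) $\Rightarrow$ i).
If i) fails, some $M\in\cM$ has the form~\eqref{eq:action} with $Q\not\propto I$. Choose a Pauli operator $Q'$ that anticommutes with $Q$. The non-trivial bare logical operator $\ell=\Gamma(I\otimes I\otimes Q')\Gamma^\dagger$ anticommutes with $M$. So does every $\ell s$, because $M$ commutes with $\cS$. Thus ii) fails. \qed

\medskip
For Theorem~\ref{thm:stabilizer}, take $g=0$, so that $\Lb=\Ld=\mathcal{L}$ and $\cG$ is $\cS$ with phases adjoined. These phases do not affect i). Indeed, if $M=cs\in\cM$ with $s\in\cS$ and $c$ a phase, then $K=\Pi M\Xi=cK$, so $c=1$. \qed

\end{document}
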